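# Efficient Estimation under a Simulation Budget using Pooled Monte Carlo Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo efficient influence functions (MC-EIF) automate debiased estimation by replacing the Fisher information of a $p$-parameter model with an average over $M$ simulations. For $N$ observations, the existing guarantee takes $M$ of order $Np\log p$. This paper asks for the smallest variance attainable with a given $M$. We show that the answer is the Cramér–Rao formula evaluated at the *simulated* Fisher matrix. This quantity is a local minimax lower bound, even when the law of the simulator is known up to a density ratio arbitrarily close to one. When $p/(N+M)\to\gamma$, it limits the efficiency of some functional to $(1-\gamma)_+$, whatever the score distribution. Pooling the observations with the simulations attains the bound whenever $M\gg\min(N,p)$ and the simulated matrix is well conditioned. In particular, $M/p\to\infty$ suffices for full efficiency, regardless of $N$. The scores need only four moments.

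## 1 Introduction

A rough estimate of a high-dimensional model can be turned into an accurate estimate of one of its functionals by adding the average of the efficient influence function (EIF) over held-out data. Agrawal, Witty, Zane and Bingham (2024) showed that a differentiable probabilistic program can perform this correction automatically. Their MC-EIF simulates from the fitted model, forms a Monte Carlo Fisher matrix, and solves a linear system.

This makes simulations a second resource alongside data. Their analysis spends enough of it, $M\asymp Np\log p$, to make MC-EIF pointwise close to the EIF. Classical efficiency theory treats the Fisher information as known, so it does not say what is possible with less. *What replaces the Cramér–Rao bound when the model can be simulated only $M$ times, and which estimator attains it?*

**Contributions.** Let $g$ be the gradient of the functional, $I$ the Fisher information, and $\hat I$ a Monte Carlo Fisher matrix built from $n=N+M$ points. We show that $g^T\hat I^{-1}g$ takes the place of $g^TI^{-1}g$.

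1. Including the observations in the Fisher matrix removes the bias caused by inversion. The resulting estimator is asymptotically normal and correctly centered with $M$ a constant multiple of $p$ (Theorem 3.6).
2. A cross-fitted version is equivalent to the analytic one step estimator as soon as $M/p\to\infty$ (Theorem 3.7).
3. No procedure with access to likelihood ratios and $M$ adaptive simulations has local minimax variance below $g^T\hat I^{-1}g$ (Theorem 4.1). This is the main result. The constant is exact when $M\gg\min(N,p)$ (Theorem 4.3).

**Outline.** Section 2 sets up the problem. Section 3 gives the estimators and their guarantees, and Section 4 gives the efficiency bound. Proofs are in Appendix A.

### 1.1 Related Work

The ingredients of our estimators have precedents. Putting the evaluation point into a Gram matrix is the device of Vovk (2001), Azoury and Warmuth (2001), and Forster and Warmuth (2002) for prediction. Discriminating real from simulated data underlies noise-contrastive and adversarial estimation (Gutmann and Hyvärinen, 2012; Kaji et al., 2023). The variance factor $1+N/M$ is familiar from the simulated method of moments (McFadden, 1989). These simulation-based results concern a parameter of fixed dimension. Our estimator is a least squares discriminator, and it tolerates many parameters for the same reason that least squares tolerates many covariates (Cattaneo et al., 2018).

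The bias of an inverted Gram matrix has been studied in sketching (Dereziński et al., 2021), and can be reduced with higher-order U-statistics (Liu et al., 2017; Kong and Valiant, 2018). For the harder problem of a bilinear form with two unknown vectors, Liu et al. (2026) obtain asymptotic normality for $p\lesssim n/\log^3n$ with statistics of order $\log n$. Our estimators use one or two linear solves and lose no logarithms.

The closest lower bounds concern linear regression. Mourtada (2022) expresses the exact minimax prediction risk through the inverse sample covariance. His parameter is unrestricted, and his bound holds even when the design law is known. Lu (2026) finds the minimax rate for a linear functional when $p/n$ stays above one, over a parameter ball of fixed radius, with a Gaussian design in the lower bound.

Our neighborhoods are much smaller. The parameter lies in a shrinking ball around a given pilot, as in Balakrishnan et al. (2023), and the radius may exceed $N^{-1/2}$ by an arbitrarily slowly growing factor. The simulator's law is known up to a factor $e^{\pm\eta}$ around an arbitrary symmetric reference law. If it were known exactly, the classical bound would be attainable, so Mourtada's argument cannot apply. We know of no earlier result giving the exact constant in this setting.

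## 2 Problem Statement

### 2.1 One Step Estimation with a Simulator

**General Problem.** Let $\{P_\phi\}$ be a model with densities $p_\phi$ and parameter $\phi\in\mathbb R^p$. We estimate a scalar $\theta^*=\psi(\phi^*)$ from $N$ independent draws from $P^*=P_{\phi^*}$. A pilot $\hat\phi$ has been fitted on separate data, and we treat it as fixed. Write $P=P_{\hat\phi}$ and
$$s(x)=\nabla_\phi\log p_{\hat\phi}(x),\qquad I=E_P[ss^T],\qquad g=\nabla\psi(\hat\phi),\qquad \sigma^2=g^TI^{-1}g .$$
We assume that $E_Ps=0$, that $I$ is invertible, and that $g\ne0$. The pilot error is $\delta=\phi^*-\hat\phi$, and its size is $r=(\delta^TI\delta)^{1/2}$. To isolate the cost of the Fisher information, we take $\psi(\hat\phi)$ and $g$ as given. In all limits $N\to\infty$, and the model, $p$ and $M$ may vary with $N$.

**Monte Carlo Solution.** Let $\bar s_{\rm dat}$ be the average score over the observations. The analytic one step estimator is
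$$\hat\theta_{\rm an}=\psi(\hat\phi)+g^TI^{-1}\bar s_{\rm dat}.$$
For smooth problems with $r=o(N^{-1/4})$, it is asymptotically normal with variance $\sigma^2/N$. MC-EIF replaces $I$ by the average of $ss^T$ over $M$ draws from $P$.

### 2.2 The Problem: Inversion Creates Bias

Take $P_\phi=N(\phi,\mathrm{Id})$ and $\psi(\phi)=g^T\phi$ with $\|g\|=1$. Let $\hat\phi=0$ and $\phi^*=rg$. The inverse of the simulated Fisher matrix has mean $\frac{M}{M-p-1}\mathrm{Id}$, so the MC-EIF one step estimator has bias
$$\frac{p+1}{M-p-1}\,r .$$
This is first order in the pilot error. It is negligible only if $M\gg pr\sqrt N$, which can be nearly $pN^{1/4}$. A scalar correction repairs this example, but for general scores the inversion bias is not a scalar factor.

## 3 Pooled Monte Carlo Influence Function

### 3.1 Pooling Observations and Simulations

**Notation.** The *pool* consists of the $N$ observations and $M$ independent draws from $P$. Let $n=N+M$, let $s_1,\dots,s_n$ be the scores in the pool, and let $\bar s_{\rm sim}$ be the average simulated score. Define
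$$\hat I=\frac1n\sum_{j=1}^ns_js_j^T,\qquad a=\hat I^{-1}g,\qquad T_j=a^Ts_j,\qquad \hat V=g^T\hat I^{-1}g .$$
Whenever $\hat I$ is invertible,
$$\frac1n\sum_jT_js_j=g,\qquad \frac1n\sum_jT_j^2=\hat V. \tag{1}$$
An influence function at $P$ is a centered $\varphi\in L^2(P)$ with $E_P[\varphi s]=g$. Pooling produces one exactly, from finitely many draws.

**Proposition 3.1.** *Suppose the pool $X_1,\dots,X_n$ is drawn entirely from $P$, $\hat I$ is almost surely invertible, and $E\hat V<\infty$. Then $\varphi(x)=E[T_1\mid X_1=x]-ET_1$ is an influence function with variance at most $E\hat V$.*

Indeed, exchangeability and (1) give $E[T_1s_1]=g$ and $ET_1^2=E\hat V$. The unknown centering constant cancels when observations are contrasted with simulations, which suggests the following estimator.

> **Algorithm 1: Pooled one step estimator**
>
> 1. Draw $M$ points from $P$ and pool them with the observations.
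> 2. Solve $\hat Ia=g$.
> 3. Return $\hat\theta=\psi(\hat\phi)+a^T(\bar s_{\rm dat}-\bar s_{\rm sim})$ and $\hat v=\hat V-(\frac1n\sum_jT_j)^2$.

As with MC-EIF, step 2 needs only Fisher-vector products. The output may be defined arbitrarily when $\hat I$ is singular.

### 3.2 Theoretical Guarantees

Below, $K$ and $c$ are positive constants that do not depend on $N$, $M$ or $p$.

**Assumption 3.2.** Under both $P$ and $P^*$, $E(v^Ts)^4\le K(v^TIv)^2$ for every $v$.

To state smoothness, let $\alpha=N/n$, $Q=\alpha P^*+(1-\alpha)P$, and $f=d(P^*-P)/dQ$. We write $Q[\cdot]$ for integration against $Q$, and similarly for other measures.

**Assumption 3.3.** $Q[(f-\delta^Ts)^2]\le Kr^4$, $\;Q[f^4]\le Kr^4$, and $|\theta^*-\psi(\hat\phi)-g^T\delta|\le K\sigma r^2$.

This asks for quadratic remainders in the likelihood and in the functional. If $\ell=\log(dP^*/dP)$, then $1-e^{-\ell}\le f\le e^\ell-1$. The conditions on $f$ therefore hold for every $\alpha$ if, under both laws, $\ell-\delta^Ts$ is $O(r^2)$ in $L^2$ and $e^{|\ell|}-1$ is $O(r)$ in $L^4$.

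**Assumption 3.4.** $r=o(N^{-1/4})$.

**Assumption 3.5.** $\hat I\succeq cI$ with probability tending to one.

Assumption 3.5 follows from the other three when $M\ge C_Kp$, for a constant $C_K$ (Appendix A.1). For Gaussian scores with $N=o(M)$, it holds whenever $\limsup p/M<1$.

**Theorem 3.6.** *Suppose Assumptions 3.2–3.5 hold and $M\to\infty$. Then Algorithm 1 satisfies*
$$\frac{\hat\theta-\theta^*}{\sqrt{\hat v\,(1/N+1/M)}}\Rightarrow N(0,1),\qquad \hat v\le\hat V=O_P(\sigma^2).$$

Thus $M=O(N+p)$ gives root-$N$ confidence intervals, although $\hat I$ need not be consistent for $I$.

### 3.3 Using Fewer Simulations than Observations

The term $1/M$ comes from subtracting $\bar s_{\rm sim}$. A cross-fitted control variate removes it.

> **Algorithm 2: Cross-fitted pooled estimator** (for even $N$ and $M$)
>
> 1. Form two pools, each with half of the observations and half of the simulations.
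> 2. In pool $k\in\{1,2\}$, compute $a_k$, $\bar s_{{\rm dat},k}$ and $\bar s_{{\rm sim},k}$ as in Algorithm 1.
> 3. Return $\hat\theta_{\rm cf}=\psi(\hat\phi)+\frac12\sum_k\big[a_k^T(\bar s_{{\rm dat},k}-\bar s_{{\rm sim},k})+a_{3-k}^T\bar s_{{\rm sim},k}\big]$.

**Theorem 3.7.** *Suppose Assumptions 3.2–3.4 hold and $M/p\to\infty$. Then*
$$\hat\theta_{\rm cf}=\hat\theta_{\rm an}+o_P(\sigma/\sqrt N),\qquad \sqrt N(\hat\theta_{\rm cf}-\theta^*)/\sigma\Rightarrow N(0,1).$$

## 4 The Efficiency Bound under a Simulation Budget

When $p$ is comparable to $n$, $\hat V$ typically exceeds $\sigma^2$ by a constant factor. We now show that this excess cannot be avoided.

### 4.1 A Lower Bound for All Procedures

**Procedures.** A *procedure with budget $M$* is given the observations, the pilot and the functional. It is also given all likelihood ratios $p_\phi/p_{\phi'}$, and hence all parameter derivatives of the log-likelihood. It may randomize, and it may request $M$ simulations at adaptively chosen parameters.

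It cannot inspect the simulator's code or the parameter-free factor of the density, such as a covariate distribution. Some such restriction is needed, since otherwise $I$ could be integrated without simulating. MC-EIF and Algorithms 1 and 2 are procedures in this sense.

**The bound.** Normalize so that $I=\mathrm{Id}$ and $\|g\|=1$, which makes the classical bound equal to $1$. Let $\mu=\mu_n$ be any sequence of score laws on $\mathbb R^p$ with
$$\mu[xx^T]=\mathrm{Id},\qquad \mu[(v^Tx)^4]\le K\|v\|^4\quad\text{for all }v. \tag{2}$$
Let $\hat I_\mu$ be the average of $xx^T$ over $n$ draws from $\mu$, and define
$$V_n(\lambda)=E\,g^T(\hat I_\mu+\lambda)^{-1}g,\qquad V=\lim_{\lambda\downarrow0}\,\liminf_{n\to\infty}V_n(\lambda).$$
Jensen's inequality gives $V_n(\lambda)\ge1/(1+\lambda)$, so $V\in[1,\infty]$. The ridge $\lambda$ lets the definition cover singular matrices. Multiplying $x$ by a random sign changes neither $xx^T$ nor $V$, so we take $\mu$ symmetric.

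**The local family.** Let $\mathcal N_\eta$ consist of the symmetric laws $\nu$ with $e^{-\eta}\le d\nu/d\mu\le e^\eta$. For $\nu\in\mathcal N_\eta$, consider the model
$$P_{\nu,\delta}(dx)=(1+\tanh\delta^Tx)\,\nu(dx),\qquad \psi(\delta)=g^T\delta, \tag{3}$$
with pilot $0$. This is logistic regression, written in terms of the label times the covariate. Its score at the pilot is $x$, and its likelihood ratios do not depend on $\nu$.

Let $\mathcal L\ge0$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. Put $\mathcal R(v)=E\mathcal L(\sqrt vZ)$ for $Z\sim N(0,1)$, and $\mathcal R(\infty)=\sup\mathcal L$.

**Theorem 4.1.** *Suppose (2) holds, $M\ge0$, $p=O(n)$, and $r_n\sqrt N\to\infty$. For every $\eta>0$ and every sequence of procedures with budget $M$,*
$$\liminf_{n\to\infty}\ \sup_{\nu\in\mathcal N_\eta,\ \|\delta\|\le r_n}E_{\nu,\delta}\,\mathcal L\big(\sqrt N(\hat\theta-g^T\delta)\big)\ \ge\ \mathcal R(V).$$

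The bound does not depend on $\eta$. At $\eta=0$ the Fisher information is known, and variance $1$ is attainable for $r_n=o(N^{-1/4})$. Any fixed uncertainty about the simulator raises the bound to $V$.

The proof constructs a prior under which $\nu$ and the direction $h$ of the pilot error are dependent. A small random tilt of $\mu$ creates a new direction whose posterior mean is approximately the sample Fisher matrix times the posterior mean of the previous direction. Starting from $g$ and iterating generates the Krylov space that a conjugate gradient solver would search. A linear combination of these directions has posterior mean close to $(\hat I+\lambda)^{-1}g$, and it is least favorable.

### 4.2 The Size of the Bound

**Proposition 4.2.** *Suppose (2) holds and $p/n\to\gamma\in(0,\infty)$. For every $v<1/(1-\gamma)_+$, there is a sequence of unit vectors $g$ with $V\ge v$. If $\mu$ is Gaussian, then $V=1/(1-\gamma)_+$ for every $g$.*

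So for Gaussian scores, efficiency is at most $1-p/(N+M)$ asymptotically, and uniform root-$N$ estimation is impossible when $\gamma\ge1$. In the high-dimensional regime $N=O(p)$, the condition $M/p\to\infty$ of Theorem 3.7 is necessary for efficient estimation of all functionals, for every $\mu$. If $p/n$ is unbounded, apply the proposition with a larger budget.

### 4.3 The Bound is Attained

The law of a Monte Carlo Fisher matrix is determined by the law of $ss^T$, so we group models by that law. Let $\mathcal C_n(\eta)$ be the class of all problems from Section 2.1 such that:

- the gradient is $g$, and $\|\delta\|\le r_n$;
- Assumptions 3.2 and 3.3 hold with constant $256K$;
- the law of $ss^T$ under $P$ has density in $[e^{-\eta},e^\eta]$ relative to the law of $xx^T$ under $\mu$.

These problems need not be regressions, and their scores need not be symmetric. Let $\mathfrak M_n(\eta)$ be the minimax value of $E\mathcal L(\sqrt N(\hat\theta-\theta^*))$ over $\mathcal C_n(\eta)$, among procedures with budget $M$.

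**Theorem 4.3.** *Suppose (2) holds, $N^{-1/2}\ll r_n\ll N^{-1/4}$, and $M/\min(N,p)\to\infty$. Suppose that, for some $\beta<1$ and $c>0$, independent draws from $\mu$ satisfy $\frac1n\sum_{j\le\beta n}x_jx_j^T\succeq c\,\mathrm{Id}$ with probability tending to one. If $g^T\hat I_\mu^{-1}g$ converges in probability to a constant, then that constant is $V$, and*
$$\lim_{\eta\downarrow0}\liminf_{n}\mathfrak M_n(\eta)=\lim_{\eta\downarrow0}\limsup_{n}\mathfrak M_n(\eta)=\mathcal R(V).$$
*Algorithm 1 attains this value when $N=o(M)$, and Algorithm 2 attains it when $p=o(M)$.*

## 5 Conclusion

Under a simulation budget, the Cramér–Rao formula evaluated at the simulated Fisher matrix is the efficiency bound. Pooling observations with simulations attains it, and reduces the budget sufficient for full efficiency from $Np\log p$ to any growing multiple of $p$.

The results have three limits. When $N$, $M$ and $p$ are all of the same order, Theorems 3.6 and 4.1 leave a gap of up to $1+N/M$ in the variance. The lower bound assumes nothing about the pilot error except its size, so structure such as sparsity may permit smaller budgets. Finally, the guarantees are asymptotic, and we report no experiments.

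## Appendix A: Proofs

### A.1 Preliminaries

We use three published results.

**(F1)** (Oliveira, 2016.) Let $x\in\mathbb R^p$ have second moment matrix $\Sigma$, with $E(v^Tx)^4\le K(v^T\Sigma v)^2$ for all $v$. With probability at least $1-2e^{-t}$, the average of $xx^T$ over $k$ independent copies is at least $(1-C\sqrt{K(p+t)/k})\Sigma$. Here $C$ is an absolute constant.

**(F2)** (Tikhomirov, 2018, a case of Theorem 1.) Let $x_1,\dots,x_{2k}$ be i.i.d., centered and isotropic in $\mathbb R^k$, with $E(v^Tx_1)^4\le K$ for unit $v$. With probability at least $1-1/k$, we have $\|\sum_ix_ix_i^T\|\le C_K(k+\max_i\|x_i\|^2)$.

**(F3)** (Brascamp and Lieb, 1976.) Under a density proportional to $e^{H}$ with $\nabla^2H\preceq-b\,\mathrm{Id}$ and $b>0$, every smooth $F$ satisfies $\mathrm{Var}\,F\le E\|\nabla F\|^2/b$.

The estimators are equivariant under linear reparametrization and under rescaling of $\psi$. In A.1–A.3 we therefore take $I=\mathrm{Id}$ and $\|g\|=1$. We have
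$$dP^*/dQ=1+(1-\alpha)f,\qquad dP/dQ=1-\alpha f .$$
By Cauchy–Schwarz and Assumptions 3.2 and 3.3, in Euclidean and operator norm,
$$P^*[s]=Q[fs]=O(r),\qquad P^*[ss^T]=\mathrm{Id}+O(r),\qquad Q[ss^T]=\mathrm{Id}+O(r). \tag{4}$$
Applying (F1) to the larger of the two samples shows that Assumption 3.5 holds when $M\ge C_Kp$ and $r\to0$.

The next lemma is a form of Hájek's (1964) theorem on rejective sampling. We include the Fourier proof of the version we need.

**Lemma A.1.** *Let $Y_j$ be independent Bernoulli$(e_j)$ variables in a triangular array, and let $c_j$ be constants. Put*
$$\omega_j=e_j(1-e_j),\quad W=\sum\omega_j,\quad \tau^2=\sum\omega_jc_j^2,\quad b=W^{-1/2}\sum\omega_jc_j .$$
*Suppose that $W\to\infty$, $N-\sum e_j=o(\sqrt W)$, $\tau=O(1)$, $\sum\omega_jc_j^2\min(1,|c_j|)\to0$, and $\tau^2-b^2\to v$. Then, conditionally on $\sum Y_j=N$, the sum $U=\sum c_j(Y_j-e_j)$ converges in law to a centered normal with variance $v\ge0$.*

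*Proof.* Pass to a subsequence on which $\tau$ and $b$ converge. Let
$$\chi(\xi,t)=E\exp\Big(i\sum_j(\xi c_j+t/\sqrt W)(Y_j-e_j)\Big).$$
Fourier inversion gives
$$2\pi\sqrt W\,E\big[e^{i\xi U}1\{\textstyle\sum Y_j=N\}\big]=\displaystyle\int_{|t|\le\pi\sqrt W}\chi(\xi,t)\,e^{-it(N-\sum e_j)/\sqrt W}\,dt .$$
By Lindeberg's theorem, the integrand tends to $\exp(-(\xi^2\tau^2+2\xi tb+t^2)/2)$.

For domination, use $|Ee^{i\theta Y_j}|\le\exp(-2\omega_j\sin^2(\theta/2))$ and $\sin^2(x+y)\ge\frac12\sin^2x-y^2$. These give $|\chi(\xi,t)|\le\exp(\xi^2\tau^2/2-t^2/\pi^2)$ on the range of integration. The integral therefore tends to $\sqrt{2\pi}\,e^{-\xi^2v/2}$. Divide by the same expression at $\xi=0$. ∎

### A.2 Proof of Theorem 3.6

Write $\mathbb P_n$ for the average over the pool, so that $E\,\mathbb P_n[F]=Q[F]$ for fixed $F$. Let $d=NM/n=n\alpha(1-\alpha)$. Then $d\to\infty$, $d\le N$, and $1/d=1/N+1/M$.

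**Step 1: Moments of the weights.** Let $\hat I_{-j}=\hat I-s_js_j^T/n$, and let $v_j$ be a unit eigenvector for its smallest eigenvalue. Then
$$\lambda_{\min}(\hat I_{-j})\ge\lambda_{\min}(\hat I)-(v_j^Ts_j)^2/n .$$
Since $v_j$ is independent of $s_j$, we have $\Pr(\max_j(v_j^Ts_j)^2>cn/2)\le4K/(c^2n)$. So all the $\hat I_{-j}$ are at least $(c/2)\mathrm{Id}$ with probability tending to one.

The Sherman–Morrison formula gives $|T_j|\le|g^T\hat I_{-j}^{-1}s_j|$. Hence $E[T_j^4\,1\{\hat I_{-j}\succeq(c/2)\mathrm{Id}\}]\le16K/c^4$, and
$$\mathbb P_n[T^4]=O_P(1). \tag{5}$$
Let $\bar T=\mathbb P_n[T]$. By (1) and (4), $\mathbb P_n[(T-\bar T)g^Ts]=1-\bar T\,\mathbb P_n[g^Ts]=1+o_P(1)$. Since $\hat v=\mathbb P_n[(T-\bar T)^2]$, Cauchy–Schwarz gives $1/\hat v=O_P(1)$.

**Step 2: Conditioning on the pool.** List the pool $X_1,\dots,X_n$ in uniformly random order. Let $Y_j=1$ for an observation and $Y_j=0$ for a simulation. By Bayes' rule, given the $X_j$, the labels are independent Bernoulli$(e_j)$ variables conditioned on $\sum Y_j=N$, where
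$$e_j=\alpha\frac{dP^*}{dQ}(X_j)=\alpha+\alpha(1-\alpha)f(X_j).$$
Thus $\omega_j=\alpha(1-\alpha)w(X_j)$ with $w=(1+(1-\alpha)f)(1-\alpha f)$. Since $\alpha(1-\alpha)|f|\le1$, we have $|w-1|\le2|f|$. It follows that $W=d(1+o_P(1))$.

The difference $N-\sum e_j=-\alpha(1-\alpha)\sum f(X_j)$ has mean zero and variance $O(dr^2)$. So the first two hypotheses of Lemma A.1 hold in probability.

**Step 3: Decomposition.** We have
$$\bar s_{\rm dat}-\bar s_{\rm sim}=\frac1d\sum_j(Y_j-\alpha)s_j=\mathbb P_n[fs]+\Xi,\qquad \Xi=\frac1d\sum_j(Y_j-e_j)s_j. \tag{6}$$
By (1), Cauchy–Schwarz and Assumption 3.3,
$$a^T\mathbb P_n[fs]=g^T\delta+\mathbb P_n[T(f-\delta^Ts)]=g^T\delta+O_P(r^2). \tag{7}$$
Therefore $\hat\theta-\theta^*=a^T\Xi+o_P(d^{-1/2})$.

**Step 4: The limit.** Take $c_j=T_j/\sqrt{d\hat v}$, which is a function of the $X_j$ alone. By (5), $\mathbb P_n[(w-1)^4]=o_P(1)$ and Hölder's inequality,
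$$\tau^2=\hat V/\hat v+o_P(1),\qquad b^2=\bar T^2/\hat v+o_P(1),\qquad \sum\omega_j|c_j|^3=O_P(d^{-1/2}).$$
Hence $\tau^2-b^2\to1$ in probability. Lemma A.1, applied conditionally on the $X_j$, gives $\sqrt{d/\hat v}\,a^T\Xi\Rightarrow N(0,1)$. ∎

### A.3 Proof of Theorem 3.7

Each pool satisfies Assumption 3.5, so A.2 applies to it. Let $\mathbb P^k$, $\hat I_k$ and $\Xi_k$ refer to pool $k$. Put $I_Q=Q[ss^T]$ and $a_Q=I_Q^{-1}g=g+O(r)$.

We have $a_k-a_Q=\hat I_k^{-1}(I_Q-\hat I_k)a_Q$ and
$$E\|(I_Q-\hat I_k)a_Q\|^2\le\tfrac2n\,Q[(a_Q^Ts)^2\|s\|^2]=O(p/n).$$
So both $\|a_k-a_Q\|^2$ and $(a_k-a_Q)^T\hat I_k(a_k-a_Q)$ are $O_P(p/n)$. Let $\Delta=(a_1-a_2)^Ts$. Using (5) and the independence of $a_2$ from pool 1,
$$\mathbb P^1[\Delta^2]=O_P(p/n),\qquad \mathbb P^1[\Delta^4]=O_P(1). \tag{8}$$

By (6) and $P^*[s]=Q[fs]$, the $k=1$ summand of Algorithm 2 equals
$$a_1^T\mathbb P^1[fs]\;+\;a_2^T(\bar s_{{\rm dat},1}-P^*[s])\;-\;a_2^T(\mathbb P^1-Q)[fs]\;+\;(a_1-a_2)^T\Xi_1 .$$
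The first term is $g^T\delta+O_P(r^2)$ by (7). Since $a_2=g+o_P(1)$ is independent of pool 1, replacing $a_2$ by $g$ in the second term costs $o_P(N^{-1/2})$. Given $a_2$, the third term is centered with variance at most $\frac2nQ[f^2(a_2^Ts)^2]=O_P(r^2/n)$.

For the fourth term, use Lemma A.1 in pool 1 with $c_j=2\sqrt N\Delta(X_j)/d$. This gives $\tau^2=(2n/M)\,\mathbb P^1[w\Delta^2]$. There are two cases.

- If $M\le N$, then $\Pr(\max_j|f(X_j)|>1)\le2NKr^4\to0$. So $w\le3$ on the pool with probability tending to one, and $\tau^2=O_P(p/M)$.
- If $M>N$, then $\tau^2\le4\,\mathbb P^1[\Delta^2]+8(\mathbb P^1[f^2]\,\mathbb P^1[\Delta^4])^{1/2}=o_P(1)$ by (8).

In both cases $\tau\to0$ in probability. As $|b|\le\tau$, the lemma applies with $v=0$, and the fourth term is $o_P(N^{-1/2})$.

Averaging over the two pools,
$$\hat\theta_{\rm cf}=\psi(\hat\phi)+g^T\delta+g^T(\bar s_{\rm dat}-P^*[s])+o_P(N^{-1/2}).$$
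Finally, $g^TP^*[s]=g^TI_Q\delta+O(r^2)=g^T\delta+O(r^2)$, which gives the equivalence with $\hat\theta_{\rm an}$. Normality follows from the last display, Assumption 3.3, (4) and Lyapunov's theorem. ∎

### A.4 A Least Favorable Prior

We first record that $V_n(\lambda)$ is stable under small changes of the law.

**Lemma A.2.** *Let $x_1,\dots,x_k$ be i.i.d., with $k\le n$. Suppose the law of $x_1x_1^T$ has density in $[e^{-\eta},e^\eta]$ relative to its law under $\mu$. Then $U=g^T(\frac1n\sum_{j\le k}x_jx_j^T+\lambda)^{-1}g$ satisfies*
$$|EU-V_n(\lambda)|\le\frac{e^\eta-1+(n-k)/n}{\lambda^2},\qquad \mathrm{Var}\,U\le\frac{e^\eta K}{n\lambda^4}.$$

*Proof.* For $S\succeq\lambda\,\mathrm{Id}$, the Sherman–Morrison formula gives
$$0\le g^TS^{-1}g-g^T(S+xx^T/n)^{-1}g\le(g^TS^{-1}x)^2/n .$$
Under $\mu$, this difference has mean at most $1/(n\lambda^2)$ and second moment at most $K/(n^2\lambda^4)$. For the first claim, replace the draws one at a time by draws from $\mu$, and then add $n-k$ more. The second claim follows from the Efron–Stein inequality. ∎

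**Proposition A.3.** *Suppose (2) holds and $p\le\Gamma n$. Fix $\eta,\lambda,\epsilon>0$. There are a constant $C$ and, for each $n$, a random pair $(\nu,h)\in\mathcal N_\eta\times\mathbb R^p$ with the following properties. Given $(\nu,h)$, draw $\mathbf x=(x_1,\dots,x_n)$ i.i.d. from $\nu$. Put $\bar h=E[h\mid\mathbf x]$ and $\kappa=E\,g^Th$. Then there is an event $\mathcal E$ determined by $\mathbf x$, with $\Pr(\mathcal E)\to1$, such that:*

*(a) $E\|h\|^4\le C$, $\;\mathrm{Var}(g^Th)\le C/n$, and $\|\mathrm{Cov}(h\mid\mathbf x)\|\le C/n$ on $\mathcal E$;*

*(b) for large $n$, $\kappa\ge V_n(\lambda)-\epsilon$, and $E[1_{\mathcal E}(\bar h^Tx_i)^2]\le\kappa+\epsilon$ for each $i$.*

*Proof.* All constants below are independent of $n$. Decrease $\eta$ so that $e^\eta\le2$ and $(e^\eta-1)/\lambda^2\le\epsilon/2$.

**Step 1: Truncation.** Choose $L$ with $\sqrt{K\Gamma/L}\,(4\lambda^{-2}+16)\le\epsilon/2$. Put
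$$y=x\,1\{\|x\|^2\le Ln\},\qquad \pi_L=\mu(\|x\|^2>Ln)\le\Gamma/L,\qquad A=\frac1n\sum_iy_iy_i^T .$$
We claim there is $\Lambda\ge2$ such that $\mathcal E=\{\|A\|\le\Lambda\}$ has probability at least $1-2/n$ under every $\nu\in\mathcal N_\eta$.

Embed $y$ in dimension $p'=\max(p,n)$, and let $\xi$ be an independent vector of uniform signs. The vectors
$$y^\pm=\big(y\pm(2\,\mathrm{Id}-\nu[yy^T])^{1/2}\xi\big)/\sqrt2$$
are centered and isotropic. Their directional fourth moments are bounded in terms of $K$, and $\|y^\pm\|^2\le(L+2)p'$. Also $yy^T\preceq y^+y^{+T}+y^-y^{-T}$. Applying (F2) to $2p'$ copies of each proves the claim.

Next choose $\epsilon_1\in(0,1]$ with $2\epsilon_1+4\epsilon_1\sqrt{\Lambda/\lambda}+4\Lambda\epsilon_1^2\le\epsilon/4$. Choose a polynomial $\sum_{k=0}^mc_kt^k$, with $m\ge1$, that is within $\epsilon_1$ of $1/(t+\lambda)$ on $[0,\Lambda]$. Finally choose $\epsilon_0>0$ with
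$$2\epsilon_0\sum_k|c_k|\sum_{j=1}^k\Lambda^{k-j}\le\epsilon_1 .$$

**Step 2: The construction.** Let $u=(u_1,\dots,u_m)$ have independent $N(0,\mathrm{Id}/n)$ blocks in $\mathbb R^p$. Constants $B_k\ge1$ and $\eta_k>0$ will be fixed in Step 4. Starting from $h_0=g$ and $F_0=0$, define
$$q_k(u,y)=B_k^2\sin\frac{u_k^Ty}{B_k}\,\sin\frac{h_{k-1}^Ty}{B_k},\qquad F_k=F_{k-1}+\eta_kq_k,\qquad \nu_k=\frac{e^{F_k}\mu}{\mu[e^{F_k}]},$$
$$w_k=\nabla_{u_k}q_k=y\,B_k\cos\frac{u_k^Ty}{B_k}\,\sin\frac{h_{k-1}^Ty}{B_k},\qquad h_k=\frac{u_k}{\eta_k}+\nu_k[w_k].$$
Objects with index $k$ depend on $u$ only through $u_1,\dots,u_k$. Set
$$\nu=\nu_m,\qquad h=\sum_{k=0}^mc_kh_k .$$
We will require $2\sum_k\eta_kB_k^2\le\eta$. Since each $q_k$ is even in $y$, every $\nu_k$ then lies in $\mathcal N_\eta$. In particular $\|\nu_k[w_k]\|\le\sqrt2B_k$, so $E\|h_k\|^4$ is bounded in terms of $\Gamma$, $B_k$ and $\eta_k$.

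**Step 3: Derivative bounds.** Let $\partial_v$ denote differentiation in $u$ along a unit vector $v$. We show by induction that $\|\partial_vh_k\|$ and $\|\partial_v^2h_k\|$ are bounded uniformly in $u$, $v$ and $n$, by constants depending only on $K$ and $(B_j,\eta_j)_{j\le k}$.

Call a smooth function $G(u,y)$ *tame* if $|G|$, $\|\partial_vG\|_{L^4(\mu)}$ and $\|\partial_v^2G\|_{L^2(\mu)}$ have such bounds. Sums, products and exponentials of tame functions are tame. By (2) and the induction hypothesis, the sines and cosines in Step 2 are tame. So for a unit vector $z$,
$$z^T\nu_k[w_k]=\mu[(z^Ty)G]\,/\,\mu[e^{F_k}]$$
with $G$ and $e^{F_k}$ tame. By Cauchy–Schwarz, the numerator, the denominator and their first two derivatives are bounded. The denominator is also bounded below. This completes the induction. Differentiation under the integral is valid because $y$ is bounded for each $n$.

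Differentiating $q_k$ directly now gives
$$\varrho[\,|\partial_vq_k|\,]+\varrho[\,|\partial_v^2q_k|\,]\le C_k \tag{9}$$
for every probability measure $\varrho$ with $\varrho[yy^T]\preceq\Lambda\,\mathrm{Id}$. The constant $C_k$ depends on $K$, $\Lambda$, $B_1,\dots,B_k$ and $\eta_1,\dots,\eta_{k-1}$, but **not on $\eta_k$**. The bound applies to $\nu$, and on $\mathcal E$ it applies to the empirical measure $\mathbb P_n$.

**Step 4: Choosing the constants.** Write $w_k=y\,(h_{k-1}^Ty+\zeta_k)$. Then
$$|\zeta_k|\le\big(|u_k^Ty|\,|h_{k-1}^Ty|+(h_{k-1}^Ty)^2\big)/B_k .$$
We choose the constants in the order $B_1,\eta_1,B_2,\eta_2,\dots$. At stage $j$, take $B_j$ so large that
$$2\Lambda\,E_u\,\mu[\zeta_j^2]\le\epsilon_0^2 . \tag{10}$$
This is possible by (2) and the bounds on $E\|u_j\|^4$ and $E\|h_{j-1}\|^4$. Then take $\eta_j$ so small that
$$\eta_jB_j^2\le\frac\eta{2m},\qquad \eta_jC_j\le\frac1{4m},\qquad \eta_j\Big(6B_kB_j^2+\frac{2C_j}{\eta_k}\Big)\le\frac{\epsilon_0}m\quad\text{for all }k<j. \tag{11}$$

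**Step 5: Proof of (a).** The posterior density of $u$ given $\mathbf x$ is proportional to $e^H$, where
$$H(u)/n=-\|u\|^2/2+\mathbb P_n[F_m]-\log\mu[e^{F_m}].$$
On $\mathcal E$, (9) and (11) give
$$\partial_v^2H/n=-1+(\mathbb P_n-\nu)[\partial_v^2F_m]-\mathrm{Var}_\nu(\partial_vF_m)\le-\tfrac12 .$$
The map $u\mapsto h$ is Lipschitz by Step 3. Applying (F3) to the prior and to the posterior gives the two variance bounds. The moment bound was noted in Step 2.

**Step 6: The posterior means.** Differentiating $H$ and using the definition of $h_k$,
$$\frac{\nabla_{u_k}H}{n\eta_k}=-h_k+Ah_{k-1}+\mathbb P_n[y\zeta_k]+R_k,$$
where
$$R_k=(\nu_k-\nu)[w_k]+\sum_{j>k}\frac{\eta_j}{\eta_k}(\mathbb P_n-\nu)[\nabla_{u_k}q_j].$$
Since $|d\nu/d\nu_k-1|\le4\sum_{j>k}\eta_jB_j^2$, the first term of $R_k$ has norm at most $6B_k\sum_{j>k}\eta_jB_j^2$. So (9) and (11) give $\|R_k\|\le\epsilon_0$ on $\mathcal E$. Also $\|\mathbb P_n[y\zeta_k]\|^2\le\Lambda\,\mathbb P_n[\zeta_k^2]$ on $\mathcal E$.

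The posterior has Gaussian tails, so integration by parts gives $E[\nabla H\mid\mathbf x]=0$. Put $\bar h_k=E[h_k\mid\mathbf x]$ and $D_k=\bar h_k-A\bar h_{k-1}$. On $\mathcal E$ we obtain
$$\|D_k\|^2\le2\Lambda\,E\big[\mathbb P_n[\zeta_k^2]\mid\mathbf x\big]+2\epsilon_0^2 .$$
By (10) and $\nu\le2\mu$, this gives $E[1_{\mathcal E}\|D_k\|^2]\le4\epsilon_0^2$.

Let $\mathcal B=\{\|x_1\|^2>Ln\}$. Given $u$, this event has probability at most $2\pi_L$ and is independent of $x_2,\dots,x_n$. On it, $\zeta_k(u,y_1)=0$. So we also have $E[1_{\mathcal E\cap\mathcal B}\|D_k\|^2]\le8\pi_L\epsilon_0^2$.

Now $\bar h_k-A^kg=\sum_{j=1}^kA^{k-j}D_j$. Put $b=(A+\lambda)^{-1}g$. Minkowski's inequality and the choices in Step 1 give
$$E[1_{\mathcal E}\|\bar h-b\|^2]\le4\epsilon_1^2,\qquad E[1_{\mathcal E\cap\mathcal B}\|\bar h-b\|^2]\le8\pi_L\epsilon_1^2 . \tag{12}$$

**Step 7: Proof of (b).** By (12), (a) and $\Pr(\mathcal E)\to1$,
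$$|\kappa-E\,g^Tb|\le2\epsilon_1+o(1).$$
Since $A\preceq\frac1n\sum x_ix_i^T$, Lemma A.2 applied given $u$ yields $E\,g^Tb\ge V_n(\lambda)-\epsilon/2$. This proves the first claim.

For the second claim it suffices, by exchangeability, to take $i=1$. We split $(\bar h^Tx_1)^2=(\bar h^Ty_1)^2+1_{\mathcal B}(\bar h^Tx_1)^2$. Using exchangeability, (12) and $b^TAb\le g^Tb\le1/\lambda$, for large $n$,
$$E[1_{\mathcal E}(\bar h^Ty_1)^2]=E[1_{\mathcal E}\,\bar h^TA\bar h]\le\big(\sqrt{E\,g^Tb}+2\sqrt\Lambda\,\epsilon_1\big)^2\le\kappa+\epsilon/2 .$$

The other part vanishes if $\pi_L=0$. Otherwise, note that $\bar h$ and $\mathcal E$ depend on $\mathbf x$ only through $y_1,\dots,y_n$, and that $d\nu/d\mu$ is constant on $\{\|x\|^2>Ln\}$. Given $\mathcal B$, $u$ and $x_2,\dots,x_n$, the point $x_1$ therefore has law $\mu$ conditioned on that set. By (2) and Cauchy–Schwarz, this law has second moment matrix at most $\sqrt{K/\pi_L}\,\mathrm{Id}$. Using (12) and $\|b\|\le1/\lambda$,
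$$E[1_{\mathcal E\cap\mathcal B}(\bar h^Tx_1)^2]\le\sqrt{K/\pi_L}\;E[1_{\mathcal E\cap\mathcal B}\|\bar h\|^2]\le\sqrt{K\pi_L}\,(4\lambda^{-2}+16)\le\epsilon/2 .$$
Adding the two parts proves (b). ∎

### A.5 Proof of Theorem 4.1

**Step 1: Reduction.** Let $x\sim\nu$, and let $\xi$ be a sign with conditional mean $\tanh\delta^Tx$. Since $\nu$ is symmetric, $\xi x\sim P_{\nu,\delta}$. One draw from $\nu$ can therefore answer a simulation request at any parameter. It suffices to bound the risk of randomized estimators that see $x_1,\dots,x_n\sim\nu$ and conditionally independent signs $\xi_1,\dots,\xi_N$ with means $\tanh\delta^Tx_i$.

Fix $\lambda>0$ and $0<\epsilon<1/(3+3\lambda)$. Draw $(\nu,h)$ as in Proposition A.3, draw $t\sim\Pi=N(0,1/\epsilon)$ independently, and set $\delta=th/\sqrt N$. By part (a), $\Pr(\|\delta\|>r_n)\to0$ and $\sqrt Ng^T\delta=\kappa t+o_P(1)$. The loss is bounded and uniformly continuous. So, with $\hat t=\sqrt N\hat\theta$, the maximal risk is at least
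$$E\mathcal L(\hat t-\kappa t)-o(1).$$

**Step 2: Posterior overlaps.** Let $z=(h^Tx_i/\sqrt N)_{i\le N}$, $\bar z=E[z\mid\mathbf x]$ and $J=\|\bar z\|^2$. By (2) and part (a),
$$E\|z\|^2=O(1),\qquad E\|z\|_4^4=O(1/N), \tag{13}$$
and the same bounds hold for $\bar z$.

Let $S=\frac1N\sum_{i\le N}x_ix_i^T$. Since $E\|S\|_F^2\le2Kp^2/N+4p$, we have $\|S\|=o_P(n)$. On $\mathcal E$, part (a) then gives $\|\mathrm{Cov}(z\mid\mathbf x)\|\le C\|S\|/n=o_P(1)$.

Let $z'$ be an independent copy of $z$ given $\mathbf x$. Both $\langle z-\bar z,z'\rangle$ and $\langle z-\bar z,\bar z\rangle$ have conditional second moment at most $\|\mathrm{Cov}(z\mid\mathbf x)\|\,E[\|z\|^2\mid\mathbf x]$. Hence
$$\langle z,z'\rangle=J+o_P(1),\qquad \langle z,\bar z\rangle=J+o_P(1). \tag{14}$$

**Step 3: The marginal likelihood.** Let $E_0$ denote expectation at $t=0$, where the signs are uniform and independent of $(\mathbf x,h)$. Let $E_z$ average over $z$ given $\mathbf x$, and let $E_\xi$ average over uniform signs. The likelihood ratio of $t$ against $0$ is
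$$L_t=E_z\,\ell_t(z),\qquad \ell_t(z)=\prod_{i\le N}(1+\xi_i\tanh tz_i)=\frac{e^{t\langle z,\xi\rangle}}{\prod_i\cosh tz_i}.$$
Put $G_t(z)=\exp(t\langle z,\xi\rangle-t^2\|z\|^2/2)$. We claim that, for each $t$,
$$E_0|L_t-G_t(\bar z)|\to0. \tag{15}$$
The argument uses two independent copies, as in the random projection results of Diaconis and Freedman (1984). From $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ we get
$$G_t\le\ell_t,\qquad E_\xi G_t(z)\le1,\qquad E_\xi|\ell_t(z)-G_t(z)|\le t^4\|z\|_4^4/12,$$
$$k(z,z'):=E_\xi[G_t(z)G_t(z')]=\exp\big(t^2\langle z,z'\rangle-\vartheta\big),\qquad 0\le\vartheta\le t^4\|z+z'\|_4^4/12 .$$
By (13), we may replace $\ell_t$ by $G_t$ in $L_t$.

Fix $B>0$ and let $\chi(z)=1\{\|z\|\le B,\ \|\bar z\|\le B\}$. Then
$$E_0\big(E_z[\chi(z)(G_t(z)-G_t(\bar z))]\big)^2=E\big[\chi(z)\chi(z')\{k(z,z')-k(z,\bar z)-k(\bar z,z')+k(\bar z,\bar z)\}\big].$$
The integrand on the right is bounded, and it tends to zero in probability by (13) and (14). The part with $\chi=0$ contributes at most $2\Pr(\chi=0)=O(B^{-2})$ in $L^1$. Letting $n\to\infty$ and then $B\to\infty$ proves (15).

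**Step 4: The Bayes risk.** The expectation in (15) is at most $2$. By dominated convergence,
$$E\mathcal L(\hat t-\kappa t)=E_0\int G_t(\bar z)\,\mathcal L(\hat t-\kappa t)\,\Pi(dt)+o(1).$$
The measure $G_t(\bar z)\Pi(dt)$ is a multiple of a normal law with variance $1/(J+\epsilon)$. By Anderson's lemma, the inner integral is at least $\mathcal R(\kappa^2/(J+\epsilon))\int G_t(\bar z)\Pi(dt)$. Applying (15) again, with $E_\xi L_t=1$ and $\Pr(\mathcal E)\to1$,
$$E\mathcal L(\hat t-\kappa t)\ge E\,\mathcal R\Big(\frac{\kappa^2}{J1_{\mathcal E}+\epsilon}\Big)-o(1).$$

The function $j\mapsto\mathcal R(\kappa^2/j)$ is convex and nonincreasing. Indeed, up to an additive constant it is a positive mixture of the functions $\Phi(-c\sqrt j/\kappa)$ with $c\ge0$, where $\Phi$ is the normal distribution function. By part (b), $E[J1_{\mathcal E}]\le\kappa+\epsilon$. Jensen's inequality therefore bounds the last expectation below by
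$$\mathcal R\Big(\frac{\kappa^2}{\kappa+2\epsilon}\Big)\ge\mathcal R(\kappa-2\epsilon)\ge\mathcal R(V_n(\lambda)-3\epsilon).$$
Let $n\to\infty$, then $\epsilon\downarrow0$, and then $\lambda\downarrow0$. ∎

### A.6 Proof of Proposition 4.2

We use a ridge version of the leverage argument of Mourtada (2022). Let
$$m_n=\tfrac1pE\,\mathrm{tr}(\hat I_\mu+\lambda)^{-1},\qquad q=\tfrac1n\,x_1^T(\hat I_\mu-x_1x_1^T/n+\lambda)^{-1}x_1 .$$
Sherman–Morrison and Jensen's inequality give
$$p(1-\lambda m_n)=n\,E\frac q{1+q}\le n\,\frac{Eq}{1+Eq},\qquad Eq\le\frac{pm_n}n+\frac1{n\lambda}.$$
Every limit point $m$ of $m_n$ therefore satisfies $1\le\lambda m+m/(1+\gamma m)$, and the right side increases in $m$.

If $0<v<1/(1-\gamma)_+$, then $v/(1+\gamma v)<1$. So $\liminf m_n\ge v$ for some small $\lambda$. Let $g$ be the coordinate vector that maximizes $V_n(\lambda)$, so that $V_n(\lambda)\ge m_n$. Since $V_n$ decreases in $\lambda$, we get $V\ge v$.

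For Gaussian $\mu$, rotation invariance extends the lower bound to every $g$. When $\gamma<1$, the inverse Wishart mean gives the matching bound $V_n(\lambda)\le n/(n-p-1)$. ∎

### A.7 Proof of Theorem 4.3

For $S\succeq c\,\mathrm{Id}$,
$$g^T(S+\lambda)^{-1}g\le g^TS^{-1}g\le(1+\lambda/c)\,g^T(S+\lambda)^{-1}g. \tag{16}$$
Apply this to $\hat I_\mu$ and use the variance bound of Lemma A.2. It follows that the limit of $g^T\hat I_\mu^{-1}g$ is $V$, and that $V_n(\lambda)\le V+o(1)$. The eigenvalue condition also forces $p\le n$ eventually.

**Lower bound.** Let $e^\eta\le2$. We check that the models (3) belong to $\mathcal C_n(\eta)$ when $N\le M$.

In these models $I\succeq\mathrm{Id}/2$ and $P,P^*\le4\mu$, so Assumption 3.2 holds with constant $16K$. Also $f=\tanh(\delta^Tx)/(1+\alpha\tanh\delta^Tx)$ with $\alpha\le1/2$. Hence $|f|\le2|\delta^Tx|$ and $|f-\delta^Tx|\le2(\delta^Tx)^2$, so Assumption 3.3 holds with constant $256K$. Theorem 4.1 now gives the lower bound along the indices with $N\le M$.

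Along the remaining indices $p/M\to0$, so (F1) gives $V=1$, and only the classical bound is needed. Use the single model $(1+\frac12\sin(2\delta^Tx))\,\mu(dx)$. It satisfies the same two bounds on $f$ for every $\alpha$, so it belongs to the class. Its simulations carry no information about the true parameter. By (2), the submodel $\delta=tg/\sqrt N$ is locally asymptotically normal with information $1$. The Hájek–Le Cam local asymptotic minimax theorem gives the lower bound $\mathcal R(1)$.

**Upper bound.** Take any sequence of problems in $\mathcal C_n(\eta)$. Passing to a subsequence, we may assume that $p=o(M)$ or that $N=o(M)$.

If $p=o(M)$, apply Theorem 3.7, discarding one point from each sample if needed. Since $\sigma^2\le e^\eta$, the limiting risk is at most $\mathcal R(e^\eta)\le\mathcal R(e^\eta V)$.

If $N=o(M)$, take $\eta$ so small that $e^{-\eta}>\beta$. The law of $ss^T$ is a mixture that gives weight $e^{-\eta}$ to the reference law. With probability tending to one, the simulations therefore contain at least $\beta n$ reference draws. So $S=\frac1n\sum_{\rm sim}s_js_j^T$ satisfies $S\succeq c\,\mathrm{Id}$ with probability tending to one. Since $\hat I\succeq S$, Assumption 3.5 holds. By (16) and Lemma A.2,
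$$\hat v\le g^TS^{-1}g\le(1+\lambda/c)\Big(V+\frac{e^\eta-1}{\lambda^2}\Big)+o_P(1).$$
By Theorem 3.6, the limiting risk of Algorithm 1 is at most $\mathcal R$ evaluated at the constant on the right. Letting $\eta\downarrow0$ and then $\lambda\downarrow0$ completes the proof. ∎
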